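# Domain Generalization from Small Training Samples: A Gaussian Width Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** In domain generalization by marginal transfer, a predictor labels a new data set after inspecting its $m$ unlabeled points. We ask how many training tasks, and how many points per task, are needed to approach the risk of the best such predictor when nothing is assumed about the labels. For classes of marginal distributions with bounded density ratios, we show that a sufficient training sample size is $\sqrt m$ times a truncated Gaussian width of the class. If the class is convex and symmetric, this size is also necessary up to logarithmic factors. We determine the logarithm of the required number of tasks to the same precision, as a function of both sample sizes. One algorithm attains these bounds for all classes at once. It has no tuning parameters and uses one label per task. For $s$-smooth marginals in dimension $d$, the minimal training sample size is of exact order $\sqrt m$ if $s>d/2$, and $m^{d/(2s+d)}$ if $s<d/2$.

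## 1. Introduction

Domain generalization (DG) is the problem of learning, from labeled samples of $N$ related tasks, to label a sample from a task that was not seen in training. Blanchard et al. (2011, 2021) proposed to let the prediction at a point depend on the empirical distribution of the whole test sample. They called this marginal transfer learning and proved that a kernel method for it is universally consistent.

The problem involves three sizes: the number $N$ of training tasks, the number $n$ of points per training task, and the number $m$ of test points. A larger test sample says more about its task, so the best achievable risk decreases with $m$. Large training samples, however, are expensive or unavailable. For a fixed ball of a reproducing kernel Hilbert space, Blanchard et al. (2021, Section 6.2) give an upper bound suggesting that $n\approx N$ is enough, and they leave finer balancing conditions open. Their bound gives no rate of approach to the Bayes risk, and it does not say which sizes are necessary.

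This work describes which triples $(N,n,m)$ allow the Bayes risk to be approached. The labels may depend on the task in any way. We assume only that the marginals lie in a class $\mathcal P$ of densities bounded above and below, which the learner need not know. One might expect that $n$ must then be of order $m$, since there are problems in which every predictor is almost useless on samples of size $cm$, while some predictor is almost perfect on samples of size $m$.

Much smaller training samples turn out to suffice. We prove the following.

1. The law of $m$ points from a random task is determined, up to a small error in total variation, by the law of about $\Gamma_m(\mathcal P)$ points. Here $\Gamma_m(\mathcal P)$ is $\sqrt m$ times a truncated Gaussian width. Thus $O(\sqrt m)$ points suffice for every class of finite Gaussian width, even an infinite-dimensional one.
2. Let $I(t)$ be the logarithm of the number of marginals that $t$ observations can tell apart, and let
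$$\Lambda=\sup_{n^2/m\le t\le m}\sqrt{m/t}\;I(t).$$
Up to logarithmic factors, learning is possible when $n\gtrsim\Lambda$ and $\log N\gtrsim\Lambda$.
3. For every convex symmetric class, both conditions are necessary up to logarithmic factors.

The main tool is a low-degree polynomial approximation of the map $P\mapsto P^{\otimes m}$. It is built from the random Fourier features of a Gaussian kernel on distributions.

## 2. Motivating Application: Subsampled Flow Cytometry Archives

In the gating problem of Blanchard et al. (2021), a task is a patient, a point is a vector of measurements on one cell, and a label is a cell type. A new patient contributes tens of thousands of unlabeled cells. To save storage and training time, a laboratory may keep only $n$ randomly chosen cells from each past patient.

The laboratory would like to know when this loses information that no number of further patients can restore. When the loss can be made up, it would like to know how many patients that takes. These are the quantities $n^*$ and $N^*$ defined below.

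## 3. Formal Setting and General Results

Let $\mathcal X$ be a standard Borel space and $\mathcal Y=\{-1,1\}$. A task is a distribution $P_{XY}$ on $\mathcal X\times\mathcal Y$, with marginal $P_X$. A meta-distribution is a distribution $\mu$ on tasks. We write $\|\cdot\|_1$ for the total variation norm, so mutually singular distributions are at distance 2.

### 3.1 Data Generation Model and Risk

We use the two-stage generative model of Blanchard et al. (2021) with fixed sample sizes.

**(2SGM)** The training tasks are $N$ independent draws from $\mu$, and each yields $n$ i.i.d. labeled points. The test sample consists of $m\ge2$ i.i.d. points from a further independent task.

A decision function $f(\widehat P_X,x)\in\mathcal Y$ takes the empirical marginal of the test sample and one of its points. Let
$$M_k^\mu=\mathbb E_{P_{XY}\sim\mu}\big[P_{XY}\otimes P_X^{\otimes(k-1)}\big]$$
be the law of $k$ points from a random task, of which only the first is labeled. By exchangeability, the expected fraction of errors on the test sample is
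$$\mathcal E_\mu(f|m)=M_m^\mu\{f(\widehat P_X,X_1)\ne Y_1\}.$$
The Bayes DG risk $\mathcal E^*_\mu(m)$ is its infimum over all $f$. If $f'$ is optimal for another meta-distribution $\mu'$, then
$$\mathcal E_\mu(f'|m)-\mathcal E_\mu^*(m)\le\|M_m^\mu-M_m^{\mu'}\|_1.\tag{1}$$

### 3.2 Classes of Marginals and Their Complexity

We identify densities with the distributions they define and consider two conditions.

**(P-Bounded)** $\mathcal P$ is a nonempty set of probability densities with respect to a distribution $Q$, and $1/B\le p\le B$ for all $p\in\mathcal P$, where $B\ge2$.

**(P-Sym)** $\mathcal P=q_*+\Theta$, where $\Theta$ is convex and $\Theta=-\Theta$.

The first condition is assumed throughout. The second is used only for lower bounds, and it holds for norm balls around a reference density. Let $\mathfrak M(\mathcal P)$ be the set of all $\mu$ under which $P_X\in\mathcal P$ almost surely.

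Write $\|\cdot\|$ for the norm of $L^2(Q)$. Let $G$ be the centered Gaussian process on $L^2(Q)$ whose covariance is the inner product. The Gaussian width of a finite set $\mathcal N$ is $w(\mathcal N)=\mathbb E\max_{q\in\mathcal N}G(q)$. Define
$$\Gamma_m(\mathcal P)=\inf_{\mathcal N\subset\mathcal P\text{ finite}}\Big\{\sqrt m\,w(\mathcal N)+m\sup_{p\in\mathcal P}\min_{q\in\mathcal N}\|p-q\|^2\Big\}.$$

Let $H(\rho)$ be the logarithm of the largest size of a $\rho$-packing of $\mathcal P$, meaning a subset with pairwise distances at least $\rho$. For $1\le n\le m$, put
$$I(t)=\sup_{\rho>0}\min\{H(\rho),t\rho^2\},\qquad \Lambda=\Lambda(n,m)=\sup_{n^2/m\le t\le m}\sqrt{m/t}\;I(t),\qquad\bar\Lambda=1+\Lambda.$$
The balance defining $I(t)$ is the usual one from density estimation (Yang and Barron, 1999).

### 3.3 The Minimal Training Sample Size and Number of Tasks

The first result holds on any feature space. It places no restriction on the second meta-distribution.

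**Theorem 1 (Small samples determine large ones).** *There is a constant $C$, depending only on $B$, with the following property. Let $\delta\in(0,1/4]$ and*
$$n\ge C\,(\Gamma_m(\mathcal P)+\log m)\log(1/\delta).$$
*If $\mu\in\mathfrak M(\mathcal P)$ and $\mu'$ is any meta-distribution with $M_n^{\mu'}=M_n^\mu$, then $\|M_m^\mu-M_m^{\mu'}\|_1\le\delta$.*

On an infinite feature space, arbitrary labels cannot in general be learned at a uniform rate, even for a single task. To count tasks, we therefore take $|\mathcal X|=K$ with $2\le K<\infty$. Our bounds involve $K$ only through
$$\ell=\log(Km),$$
so $\mathcal X$ may be the set of all feature vectors at a given numerical precision.

Fix $\varepsilon\in(0,1/4]$. Let $N^*(n,m)$ be the least $N\ge1$ for which some learner satisfies
$$\sup_{\mu\in\mathfrak M(\mathcal P)}\big\{\mathbb E\,\mathcal E_\mu(\widehat f|m)-\mathcal E_\mu^*(m)\big\}\le\varepsilon,\tag{2}$$
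and let $N^*=\infty$ if there is none. The learner may know $\mathcal P$, randomize, and use all training labels. Let $n^*(m)$ be the least $n\ge1$ with $N^*(n,m)<\infty$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $B$ and $\varepsilon$ and may change between occurrences.

**Theorem 2 (Sample complexity of marginal transfer).** *Let $|\mathcal X|=K$ and $1\le n\le m$.*

*(i) Suppose $n\ge C(\Gamma_m(\mathcal P)+\log m)$ or $n\ge C\ell\bar\Lambda$. Then the algorithm of Section 5 satisfies (2) whenever $\log N\ge C\ell^2\bar\Lambda$.*

*(ii) Under **(P-Sym)**, $\log N^*(n,m)\ge c\Lambda/\ell^3-C$. Moreover, $N^*(n,m)=\infty$ if $n\le c\Lambda/\ell^{3/2}$.*

*(iii) Under **(P-Sym)**,*
$$c\,\ell^{-5/2}\,\Gamma_m(\mathcal P)\le n^*(m)\le C\,(\Gamma_m(\mathcal P)+\log m).$$

### 3.4 Smooth Marginals

Let $\mathcal X$ be the partition of $[0,1]^d$ into $K\ge m$ equal dyadic cubes, with $Q$ uniform. Let $\mathcal P$ consist of the cell averages of the densities $1+u$, where $\int u=0$ and $u$ has Hölder norm $\|u\|_{C^s}\le1/2$. Put $\alpha=d/(2s+d)$.

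**Corollary 3.** *For large $m$, with constants depending only on $s,d,\varepsilon$, the following hold.*

| Smoothness | $n^*(m)$, up to constants | $\log N^*(n,m)$ for $Cn^*\le n\le m$, up to powers of $\ell$ |
|---|---|---|
| $s>d/2$ | $\sqrt m$ | $(m/n)\,(n^2/m)^{\alpha}$ |
| $s<d/2$ | $m^{\alpha}$ | $m^{\alpha}$ |

*For $s=d/2$, we have $c\sqrt m\le n^*(m)\le C\sqrt m\log m$.*

For smooth marginals, tasks can be traded for points all the way down to $n\asymp\sqrt m$. For rough marginals, subsampling from $m$ points to $Cm^\alpha$ points changes $\log N^*$ only by logarithmic factors.

**Remark 4.** These rates cannot be obtained by subsampling the test set to size $n$. For $n\le cm$, the proof of the corollary gives $\mu\in\mathfrak M(\mathcal P)$ with $\mathcal E_\mu^*(n)\ge1/2-e^{-cm^\alpha}$ and $\mathcal E_\mu^*(m)\le0.015$.

## 4. Related Work

### 4.1 Prior Work on Two-Stage Sampling

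Existing balances between $n$ and $N$ concern a regular target or a fixed class of predictors. This is the case for marginal transfer (Blanchard et al., 2021), distribution regression (Szabó et al., 2016), and transformers trained under two-stage sampling (Liu and Zhou, 2026). Work on transfer between set sizes likewise imposes structure on the target or its representation (Tahmasebi and Weber, 2026; Wehenkel et al., 2026). Our benchmark is the best of all decision functions.

Dwork et al. (2025) characterize the number of domains needed for one classifier to perform well on most domains. Zhu et al. (2025) study when domain information improves on pooling. Those questions do not involve the size of the test sample.

### 4.2 Domain Generalization vs. Learning Mixtures from Groups

Vandermeulen and Scott (2019) show that groups of $2J-1$ observations identify a mixture of $J$ arbitrary distributions. Wei and Nguyen (2022) give rates for finite parametric mixtures. Li et al. (2015) learn arbitrary mixing distributions in transportation distance, with a group size polynomial in the dimension.

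The closest sharp results concern coins. With $n$ tosses of each of $N$ coins, and $N$ large enough, the distribution of their biases can be learned to transportation distance of order $\max\{1/n,(n\log N)^{-1/2}\}$ (Tian et al., 2017; Vinayak et al., 2019). Setting this equal to $m^{-1/2}$ gives $n\gtrsim\sqrt m$ and $\log N\gtrsim m/n$, which agrees with Theorem 2 for $K=2$. To our knowledge, the role of Gaussian width, the square-root law in infinite dimension, and the general formula for $N^*$ are new.

### 4.3 Origins of the Techniques

We use the random Fourier features of Rahimi and Recht (2007) and the classical isometry between Gaussian and Poisson $L^2$ spaces (see Parthasarathy, 1992). Taylor expansion of Fourier transforms is a standard way to compare mixtures with matching moments (e.g., Qiao et al., 2022). There the passage to total variation costs a volume factor, which we avoid by approximating the square root of the law. Truncating a state vector also gives quadratic savings in quantum replication (Chiribella et al., 2013), and this analogy suggested our approach.

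Our polynomial error bounds play the role of sandwiching polynomials (Klivans and Meka, 2013). Localization by sample splitting follows Han et al. (2018). The lower bounds use the duality between polynomial approximation and moment matching (Lepski et al., 1999; Cai and Low, 2011).

## 5. Learning Algorithm

The algorithm fits a meta-distribution at sample size $n$ and returns its Bayes rule at sample size $m$.

Keep only the first label of each training sample. This leaves $N$ independent draws from $M_n^\mu$, with empirical distribution $\widehat M$. Let $\mathfrak C_N$ be the set of uniform mixtures of $J=\lceil\sqrt N\rceil$ tasks, repetitions allowed, in which every probability $P_{XY}(x,y)$ is a multiple of $1/N$. Let $\mathcal A$ consist of the sets $\{M_n^\nu>M_n^{\nu'}\}$ for $\nu,\nu'\in\mathfrak C_N$. We use the minimum distance estimate of Yatracos (1985),
$$\widehat\mu\in\arg\min_{\nu\in\mathfrak C_N}\ \max_{A\in\mathcal A}|M_n^\nu(A)-\widehat M(A)|.\tag{3}$$
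If $P^1,\dots,P^J$ are the atoms of $\widehat\mu$, the label assigned to the test point $X_i$ is
$$\operatorname{sign}\sum_{j=1}^J\big(P^j_{XY}(X_i,1)-P^j_{XY}(X_i,-1)\big)\prod_{i'\ne i}P_X^j(X_{i'}),$$
with $\operatorname{sign}0=1$. The algorithm does not use $\mathcal P$, $Q$, $B$ or $\varepsilon$.

## 6. Learning Theoretic Study

Except in the proof of Theorem 1, $\mathcal X$ has $K$ points. Proofs of the auxiliary Lemmas 7, 9, 10 and 12 are in the appendix. For Gaussian concentration and the inequalities of Sudakov–Fernique, Dudley and Bernstein, see Vershynin (2018).

### 6.1 Extrapolation by Polynomials

A map $F$ from distributions on $\mathcal X$ to a normed space is a *polynomial of degree at most $k$ and size at most $A$* if
$$F(P)=\mathbb E_{X_1,\dots,X_k\sim P}\,\tau(X_1,\dots,X_k)$$
for a statistic $\tau$ with norm at most $A$ everywhere. For example, $P(x)$ has degree and size at most 1. Sizes add under sums. Under products, degrees add and sizes multiply, as is seen by using disjoint groups of observations.

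**Definition 5.** A *certified approximation* of accuracy $\delta$ for $\mathcal P$ is a pair of polynomials $(T,R)$, with values in the signed measures on $\mathcal X^{m-1}$ and in $\mathbb R$ respectively, such that
$$\|T(P)-P^{\otimes(m-1)}\|_1\le R(P)\ \text{ for every distribution }P,\qquad R\le\delta\ \text{ on }\mathcal P.$$

Because $R$ is itself a polynomial, small samples reveal whether the approximation is accurate on average under an arbitrary $\mu'$.

**Lemma 6.** *Suppose $\mathcal P$ has a certified approximation of accuracy $\delta$, degree at most $n-1$ and size at most $A$. Then, for $\mu\in\mathfrak M(\mathcal P)$ and every $\mu'$,*
$$\|M_m^\mu-M_m^{\mu'}\|_1\le2\delta+2A\|M_n^\mu-M_n^{\mu'}\|_1.$$

*Proof.* Put $\eta=\|M_n^\mu-M_n^{\mu'}\|_1$. For any $\nu$, the measure $\mathbb E_\nu[P_{XY}\otimes T(P_X)]$ is within $\mathbb E_\nu R(P_X)$ of $M_m^\nu$. It is also the image of $M_n^\nu$ under a fixed linear map of norm at most $A$. The distance in question is therefore at most $\mathbb E_\mu R+\mathbb E_{\mu'}R+A\eta$. Finally, $\mathbb E_\mu R\le\delta$ and $\mathbb E_{\mu'}R\le\mathbb E_\mu R+A\eta$. ∎

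We need one scalar estimate.

**Lemma 7.** *For $\theta\in(0,1)$ there are $C_1\ge1$ and $c_1>0$ such that the following holds. Let $W\ge1$, let $k\ge C_1W$ be an integer, and let $\xi\in\mathbb R^k$. Let $E_k(\xi)$ be the sum of the coefficients of $z^0,\dots,z^k$ in $\exp(i\sum_{j=1}^k\xi_jz^j)$. Then, with $l_j=\lceil2k/j\rceil$,*
$$\Big|e^{i\sum_j\xi_j}-E_k(\xi)\Big|^2\le e^{-c_1k}\Big(1+\sum_{j=1}^k\Big(\frac{\xi_j}{W\theta^j}\Big)^{2l_j}\Big).$$

**Proposition 8.** *For $\delta\in(0,1/4]$, the class $\mathcal P$ has a certified approximation of accuracy $\delta$, degree at most $k_*$ and size at most $(Km/\delta)^{k_*}$. Here*
$$k_*=C(\Gamma_m(\mathcal P)+\log m)\log(1/\delta),$$
*and $C$ depends only on $B$.*

*Proof.* It suffices to obtain accuracy $23\delta$. Set
$$L=\log(1/\delta),\qquad\bar m=8mL,\qquad\Gamma=\Gamma_m(\mathcal P)+\log m,\qquad\theta^2=1-B^{-2}.$$
Put $W=C_2L\Gamma$ and $k=\lceil C_1W\rceil$, where $C_2$ is sufficiently large in terms of $B$. Choose a finite $\mathcal N\subset\mathcal P$ whose covering radius $\rho$ satisfies $\sqrt m\,w(\mathcal N)+m\rho^2\le\Gamma$. Fix $q\in\mathcal N$.

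**Step 1: From Fourier features to samples.** Let $g=(g_x)_{x\in\mathcal X}$ be standard Gaussian with law $\gamma$, so that $G(u)=\sum_xg_x\sqrt{Q(x)}\,u(x)$. For any distribution $P$, define
$$\phi_P(g)=\exp\Big(i\sqrt{\bar m}\sum_xg_x\sqrt{P(x)}\Big).$$
Let $\psi_P\in\ell^2(\mathbb N^{\mathcal X})$ be the square root of the joint mass function of independent Poisson counts with means $\bar mP(x)$. A coordinatewise computation gives
$$\langle\phi_P,\phi_{P'}\rangle_{L^2(\gamma)}=\exp\Big(-\frac{\bar m}2\sum_x\big(\sqrt{P(x)}-\sqrt{P'(x)}\big)^2\Big)=\langle\psi_P,\psi_{P'}\rangle.$$
Hence $\phi_P\mapsto\psi_P$ extends to a complex linear isometry on the closed span of the $\phi_P$. Extend it by zero on the orthogonal complement to obtain a contraction $U$.

Let $V$ be the Markov kernel that lists the counted points in random order and keeps the first $m-1$, with a fixed output if there are too few. There are too few with probability at most $e^{-\bar m/8}\le\delta$. Thus $\|V\psi_P^2-P^{\otimes(m-1)}\|_1\le2\delta$.

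If $v\in L^2(\gamma)$ and $\eta=\|v-\phi_P\|_{L^2(\gamma)}$, Cauchy–Schwarz gives $\||Uv|^2-\psi_P^2\|_1\le\eta(2+\eta)$. It follows that
$$\big\|V|Uv|^2-P^{\otimes(m-1)}\big\|_1\le3\delta+\frac2\delta\|v-\phi_P\|_{L^2(\gamma)}^2.\tag{4}$$
It remains to approximate $\phi_P$ by a polynomial in $P$.

**Step 2: Removing the square root.** Write $\sqrt{1-z}=\sum_jb_jz^j$. The coefficients satisfy $j|b_j|\le1/2$ and $\sum_{j\ge1}|b_j|=1$. The remainder after degree $k$ is at most $|z|^{k+1}$ in absolute value for every $z\le1$. For $z\ge0$ this follows from the series, and for $z<0$ from Lagrange's formula. So $\pi(y)=\sqrt B\sum_{j=0}^kb_j(1-y/B)^j$ satisfies
$$(\sqrt y-\pi(y))^2\le B(1-y/B)^{2k+2}\qquad(y\ge0).$$

Let $\mathcal X_0=\{x:Q(x)\ge\delta^2/(BK\bar m)\}$. For any $P$, write $p(x)=P(x)/Q(x)$ on $\mathcal X_0$, and set
$$\widetilde\phi_P=\exp\big(i\sqrt{\bar m}\,G(\pi(p)\mathbf 1_{\mathcal X_0})\big).$$
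Since $|e^{ia}-e^{ib}|\le|a-b|$,
$$\|\phi_P-\widetilde\phi_P\|^2_{L^2(\gamma)}\le R_1(P):=\bar m\sum_{x\notin\mathcal X_0}P(x)+\bar mB\sum_{x\in\mathcal X_0}Q(x)\Big(1-\frac{p(x)}B\Big)^{2k+2}.$$
On $\mathcal P$ we have $R_1\le\delta^2+\bar mB\theta^{4k}\le2\delta^2$.

**Step 3: Discarding large frequencies.** For $1\le j\le k$, define
$$a_j(P)=\sqrt B\,b_j\big[(1-p/B)^j-(1-q/B)^j\big]\mathbf 1_{\mathcal X_0},\qquad\xi_j(P)=\sqrt{\bar m}\,G(a_j(P)).$$
Then $\xi_j$ has degree at most $j$ in $P$, and $\widetilde\phi_P=\widetilde\phi_q\exp(i\sum_j\xi_j(P))$. Differentiation on $[1/B,B]$ shows that
$$\|a_j(p)-a_j(p')\|\le\tfrac12\theta^{2j-2}\|p-p'\|\le\theta^{2j}\|p-p'\|\qquad(p,p'\in\mathcal P).\tag{5}$$
Since $a_j(q)=0$, the Sudakov–Fernique inequality gives
$$\mathbb E\max_{p\in\mathcal N}|\xi_j(p)|\le2\sqrt{\bar m}\,\theta^{2j}w(\mathcal N).$$
Hence $Z=\sum_j\theta^{-j}\max_{p\in\mathcal N}|\xi_j(p)|$ has mean at most $C\sqrt L\,\Gamma$.

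As a function of $g$, $Z$ is a seminorm, so its Lipschitz constant is at most $\sqrt{\pi/2}\,\mathbb EZ$. Gaussian concentration gives $\gamma(Z>W/2)\le\delta^2$. Together with Markov's inequality, this shows that
$$\Omega=\Big\{Z\le W/2,\ \sum_x|g_x|\le K/\delta^2\Big\}$$
satisfies $\gamma(\Omega^c)\le2\delta^2$.

**Step 4: Truncation.** Put $v_P=\mathbf 1_\Omega\,\widetilde\phi_q\,E_k(\xi(P))$. Each monomial $\prod_j\xi_j^{e_j}$ of $E_k$ has $\sum_jje_j\le k$, so $v_P$ has degree at most $k$. By Lemma 7, for every $P$,
$$\|\widetilde\phi_P-v_P\|^2_{L^2(\gamma)}\le R_2(P):=2\delta^2+e^{-c_1k}\Big(1+\sum_{j=1}^k\mathbb E\Big[\mathbf 1_\Omega\Big(\frac{\xi_j(P)}{W\theta^j}\Big)^{2l_j}\Big]\Big).$$
The degree of $R_2$ is at most $\max_j2jl_j\le6k$.

Let $p\in\mathcal P$, and choose $p_0\in\mathcal N$ within distance $\rho$ of $p$. On $\Omega$,
$$\theta^{-j}|\xi_j(p)|\le W/2+|\zeta_j|,\qquad\zeta_j=\theta^{-j}(\xi_j(p)-\xi_j(p_0)).$$
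By (5), $\zeta_j$ is a centered Gaussian with variance at most $\bar m\rho^2\le8W/C_2$. Also $2l_j\le4k\le8C_1W$. The $L^{2l_j}$ norm of $\zeta_j$ is thus at most $8W\sqrt{C_1/C_2}$, which is at most $W/2$ if $C_2\ge256C_1$. Each expectation in $R_2(p)$ is then at most 1, and
$$R_2(p)\le2\delta^2+(k+1)e^{-c_1k}\le3\delta^2.$$

By (4), the pair
$$T(P)=V|Uv_P|^2,\qquad R(P)=3\delta+\frac4\delta\big(R_1(P)+R_2(P)\big)$$
is a certified approximation of accuracy $23\delta$ and degree at most $6k$.

**Step 5: Size.** By the definitions of $\mathcal X_0$ and $\Omega$, for each $g\in\Omega$ the polynomial $\xi_j$ has size at most $A_0^j$, where $A_0=(Km/\delta)^C$. The coefficient of $z^l$ in $\exp(i\sum_j\xi_jz^j)$ has size at most the corresponding coefficient of $\exp(\sum_jA_0^jz^j)$. Evaluating at $z=1/(2A_0)$ bounds the latter by $e(2A_0)^l$.

Thus $v_P$ has size at most $(Km/\delta)^{Ck}$. Since $U$ and $V$ are contractions, $T$ has at most the square of this size. A bound of the same form for $R$ follows from the formulas for $R_1$ and $R_2$. ∎

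*Proof of Theorem 1.* Fix a finite measurable partition of $\mathcal X$. Averaging densities over its cells preserves **(P-Bounded)** and contracts $L^2(Q)$. By Sudakov–Fernique, it does not increase $\Gamma_m$. Apply Proposition 8 with accuracy $\delta/2$ and then Lemma 6. The images of $M_m^\mu$ and $M_m^{\mu'}$ under the partition are within $\delta$ of each other. The required degree does not depend on the partition.

The events that depend only on the label and on the cells of some finite partition form a generating algebra. Taking the supremum over partitions therefore gives the claim. ∎

### 6.2 Role of the Number of Tasks

When $n$ exceeds the minimal size, the extra points can be used to locate the marginal. A polynomial is then needed only on a small ball, where its degree and size are lower.

We use the following consequence of the bound $I(t)\le\Lambda$ for $t\in\{n,m\}$:
$$H(\rho)\le\Lambda\quad\text{whenever }t\rho^2>\Lambda.\tag{6}$$

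**Lemma 9.** *Let $\mathcal N\subset\mathcal P$ be finite, and let $p\in\mathcal P$ be within distance $r$ of $\mathcal N$. Given $k$ draws from $p$, let $\widehat q$ minimize $\|q\|^2-\frac2k\sum_iq(X_i)$ over $\mathcal N$, with ties broken in a fixed order. Then*
$$\mathbb P(\|\widehat q-p\|\ge2r)\le|\mathcal N|e^{-ckr^2}.$$

**Lemma 10.** *If $\mathcal P'\subset\mathcal P$ has diameter $\Delta$, then $\Gamma_m(\mathcal P')\le C\big(\ell\bar\Lambda+\Delta\sqrt{n\Lambda}\big)$.*

**Theorem 11 (Stable extrapolation).** *Assume the condition on $n$ in Theorem 2(i). For $\mu\in\mathfrak M(\mathcal P)$ and every $\mu'$,*
$$\|M_m^\mu-M_m^{\mu'}\|_1\le\frac\varepsilon2+e^{C\ell^2\bar\Lambda}\,\|M_n^\mu-M_n^{\mu'}\|_1.$$

*Proof.* Put $\delta=\varepsilon/8$. Suppose first that $n\ge C_3\ell\bar\Lambda$, with $C_3$ chosen below. Define $r$ by $nr^2=a^2\ell^2\bar\Lambda$, where $a\ge1$ is a constant. Let $\mathcal N$ be a largest $r$-packing of $\mathcal P$. It is an $r$-cover, and $|\mathcal N|\le e^\Lambda$ by (6).

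For $q\in\mathcal N$, let $\mathcal P_q=\{p\in\mathcal P:\|p-q\|\le2r\}$. Lemma 10 gives $\Gamma_m(\mathcal P_q)\le Ca\ell\bar\Lambda$. By Proposition 8, $\mathcal P_q$ has a certified approximation $(T_q,R_q)$ of accuracy $\delta$, degree at most $Ca\ell\bar\Lambda$, and size at most $A=\exp(Ca\ell^2\bar\Lambda)$. These constants $C$ do not depend on $a$.

Let $\omega_q(P)$ be the probability that the rule of Lemma 9 selects $q$ from $\lfloor n/2\rfloor$ draws from $P$. Set
$$T=\sum_q\omega_qT_q,\qquad R=\sum_q\omega_qR_q.$$
Both have size at most $A$: select $q$ with the first group of observations, and evaluate its statistic on a second group. By convexity, $\|T(P)-P^{\otimes(m-1)}\|_1\le R(P)$ for every $P$. On $\mathcal P$, Lemma 9 gives
$$R\le\delta+\exp\big(Ca\ell^2\bar\Lambda+\Lambda-ca^2\ell^2\bar\Lambda\big).$$
Choose $a$ so that this is at most $2\delta$. Then choose $C_3$ so that the total degree is at most $n-1$, and apply Lemma 6.

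If $n<C_3\ell\bar\Lambda$, the hypothesis gives $n\ge C(\Gamma_m(\mathcal P)+\log m)$. Proposition 8 then applies to $\mathcal P$ itself, with degree at most $n-1$ and size at most $(Km/\delta)^n\le e^{C\ell^2\bar\Lambda}$. Lemma 6 again gives the result. ∎

**Lemma 12.** *For $\mu\in\mathfrak M(\mathcal P)$, the estimate (3) satisfies*
$$\mathbb E\|M_n^{\widehat\mu}-M_n^\mu\|_1\le e^{C(\ell+\bar\Lambda)}N^{-1/5}.$$

Theorem 2(i) follows from (1), Theorem 11 with $\mu'=\widehat\mu$, and Lemma 12. Lemma 12 with $n=m$ also shows that $n^*(m)\le m$.

### 6.3 Lower Bounds

Assume **(P-Sym)**. In our examples, all points of a task carry the same label, and this label is a function of the marginal. The lower bounds therefore hold even when every task is noiseless and the marginal determines the posterior.

By Lemma 9, there is $C_0\ge1$ with the following property. Among $J\ge2$ members of $\mathcal P$ that are $\rho$-separated, $m$ observations identify the true one with error probability at most $0.01$, provided $m\rho^2\ge C_0\log J$. The identification rule depends only on $\widehat P_X$.

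**Lemma 13.** *Let $u_1,\dots,u_J\in\Theta$ be $\rho$-separated, with $J\ge2$ and $m\rho^2\ge C_0\log J$.*

*(a) For every $n$, $N^*(n,m)>J/4$.*

*(b) Suppose the $u_j$ have norms at most $r$ and span a space of dimension at most $D$. Let $h\ge8$ be an integer with $\binom{D+h}h<J$, and put*
$$k=\Big\lfloor\frac h{2e}\sqrt{\frac{m\rho^2}{C_0\log J}}\Big\rfloor.$$
*Then $N^*(n,m)=\infty$ if $n\le k$, and $N^*(n,m)\ge2^{k/2}/3$ if $2eBnr^2\le k$.*

*Proof.* (a) Give the marginals $q_*+u_j$ independent uniform labels, and let $\mu$ be uniform on the resulting tasks. For every labeling, $\mathcal E_\mu^*(m)\le0.01$. If $N\le J/4$, the test task is absent from the training data with probability at least $3/4$. The risk of any learner, averaged over labelings, is then at least $3/8$. This contradicts (2).

(b) Put $\lambda=\sqrt{C_0\log J/(m\rho^2)}\le1$. Polynomials of degree at most $h$ on the span of the $u_j$ form a space of dimension less than $J$. Hence there are real $\alpha_j$ with $\sum_j|\alpha_j|=1$ such that $\sum_j\alpha_jF(\lambda u_j)=0$ for every such polynomial $F$.

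Let $\widehat\jmath$ be the identification rule for the marginals $q_*+\lambda u_j$, and put $\varphi=\operatorname{sign}\alpha_{\widehat\jmath}$. Let $\Phi(u)$ be the mean of $\varphi$ under $m$ draws from $q_*+u$. Then
$$\sum_j\alpha_j\Phi(\lambda u_j)\ge0.98.\tag{7}$$

Let $\Sigma=\bigcup_j\{zu_j:-1\le z\le1\}$. We claim that $\Phi$ is at uniform distance at least $0.97$ on $\Sigma$ from every polynomial $F$ of degree at most $k$. We may assume that the distance is at most 1, so $|F|\le2$ on $\Sigma$.

Write $F=\sum_iF_i$ in homogeneous parts. Bernstein's growth inequality for polynomials bounded on $[-1,1]$ gives, for complex $z$,
$$|F(zu_j)|\le2\big(|z|+\sqrt{1+|z|^2}\big)^k\le2e^{k|z|}.$$
Cauchy's estimate on $|z|=i/k$ yields $|F_i(u_j)|\le2(ek/i)^i$. Since $\lambda k\le h/(2e)$,
$$\Big|\sum_j\alpha_jF(\lambda u_j)\Big|\le\sum_{i>h}2(e\lambda k/i)^i\le2^{1-h}<0.01.$$
Comparison with (7) proves the claim.

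By the Hahn–Banach and Riesz theorems, there is a signed measure $\sigma$ on $\Sigma$ with $\|\sigma\|_1=1$ that annihilates all polynomials of degree at most $k$ and satisfies $\int\Phi\,d\sigma\ge0.97$. Define $\mu_\pm$ by drawing $u\sim|\sigma|$, taking the marginal $q_*+u$, and giving all points the label $\pm\frac{d\sigma}{d|\sigma|}(u)$. The rules $\pm\varphi$ show that both Bayes DG risks are at most $0.015$. On the other hand, every $f$ satisfies
$$\mathcal E_{\mu_+}(f|m)+\mathcal E_{\mu_-}(f|m)=1.$$

The laws of one fully labeled training sample under $\mu_+$ and $\mu_-$ are at distance $2\eta$, where $\eta=\|\int(q_*+u)^{\otimes n}d\sigma(u)\|_1$. So any learner has expected excess risk at least
$$\tfrac12(1-N\eta)-0.015\tag{8}$$
under one of them. If $n\le k$, then $\eta=0$ and $N^*=\infty$.

For general $n$, put $\langle u,u'\rangle_*=\int uu'/q_*\,dQ$, which is at most $Br^2$ in absolute value on $\Sigma$. Cauchy–Schwarz with respect to $q_*^{\otimes n}$ gives
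$$\eta^2\le\iint(1+\langle u,u'\rangle_*)^n\,d\sigma(u)\,d\sigma(u')\le\sum_{i>k}\binom ni(Br^2)^i,$$
because the terms of degree at most $k$ integrate to zero. If $2eBnr^2\le k$, this sum is at most $2^{-k}$. Now (8) gives $N^*\ge2^{k/2}/3$. ∎

*Proof of Theorem 2(ii).* We may assume that $\Lambda/\ell^{3/2}$ exceeds a large constant, since otherwise both claims are trivial. Choose $t\in[n^2/m,m]$ with $\Lambda_t:=\sqrt{m/t}\,I(t)\ge\Lambda/2$. Write $I=I(t)$ and $\rho^2=I/(2t)$. By the definition of $I$ and monotonicity of $H$, we have $H(\rho)\ge I/2$.

Let $\kappa\in(0,1]$ satisfy
$$\kappa\sqrt{m/t}\ge1,\qquad\kappa\Lambda_t\ge C_4,\tag{9}$$
for a large constant $C_4$. Then
$$m(\kappa\rho)^2\ge\tfrac12\max\{I,C_4\},\qquad\kappa\rho\sqrt m=\kappa\Lambda_t/\sqrt{2I}.\tag{10}$$
We show that Lemma 13(b) applies with $r=\kappa\rho$ and
$$k\ge c\kappa\Lambda_t/\ell^{3/2}.\tag{11}$$

*Case 1: $I\le C_5\ell^2$,* where $C_5$ is fixed in Case 2. Since $H(\rho)>0$, the set $\Theta$ contains a vector $u$ of norm $\rho/2$. Take ten equally spaced points of $[-\kappa u,\kappa u]$, with $D=1$ and $h=8$. They are $\kappa\rho/9$-separated. By (10), the lemma applies and gives $k\ge c\kappa\Lambda_t/\sqrt I$. This implies (11).

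*Case 2: $I>C_5\ell^2$.* Now $\rho\ge m^{-1/2}$, so $H(2^i\rho)=0$ for some $i\le C\ell$. Telescoping gives $\rho'\ge\rho$ with $H(\rho')-H(2\rho')\ge cI/\ell$. Consequently, some ball of radius $2\rho'$ centered at a point $q\in\mathcal P$ contains at least $e^{cI/\ell}$ points $p_j$ of a $\rho'$-packing. By **(P-Sym)**, the vectors
$$u_j=\frac{\kappa\rho}{2\rho'}(p_j-q)$$
belong to $\Theta$. They have norms at most $\kappa\rho$ and are $\kappa\rho/2$-separated.

Keep $J$ of them, with $c'I/\ell\le\log J\le2c'I/\ell$. For small $c'$, (10) gives the separation condition of the lemma. Take $D=K-1$ and $h=\lfloor c'I/(2\ell^2)\rfloor$. Then $\binom{D+h}h\le K^h<J$, and $h\ge8$ if $C_5$ is large. Finally,
$$k\ge c\,\frac I{\ell^2}\cdot\frac{\kappa\rho\sqrt m}{\sqrt{I/\ell}},$$
which is (11).

Taking $\kappa=1$ proves that $N^*=\infty$ for $n\le c\Lambda/\ell^{3/2}$.

For the bound on $\log N^*$, note that $t\ge n^2/m$ implies $nr^2\le\kappa^2\Lambda_t/2$. Take $\kappa=c''\ell^{-3/2}$, with $c''$ so small that (11) implies $2eBnr^2\le k$. The second condition in (9) holds by our initial assumption. If the first also holds, Lemma 13(b) gives $\log N^*\ge c\Lambda/\ell^3-C$.

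If the first condition fails, then $I\ge\kappa\Lambda_t$. Apply Lemma 13(a) to $\lfloor e^{I/(2C_0)}\rfloor$ points of a $\rho$-packing, which is allowed because $m\rho^2\ge I/2$. This gives $\log N^*\ge c\Lambda/\ell^{3/2}-C$. ∎

*Proof of Theorem 2(iii).* The upper bound follows from (i) and $n^*\le m$. At $n=n^*$, part (ii) gives $\Lambda\le Cn^*\ell^{3/2}$. Lemma 10 with $\mathcal P'=\mathcal P$ then gives $\Gamma_m(\mathcal P)\le Cn^*\ell^{5/2}$. ∎

## 7. Discussion

When labels are unrestricted, the geometry of the marginals determines the sample complexity of marginal transfer. Gaussian width sets the smallest usable training sample. Above that size, the metric entropy at effective sample sizes between $n^2/m$ and $m$ sets the number of tasks. The number of tasks is typically very large, and the lower bounds show that reducing it requires further assumptions.

Theorem 1 also applies when the test sample is labeled, as in learning to learn and in-context learning. One treats each labeled example as a point and takes $\mathcal P$ to be the class of joint densities.

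Several questions remain. The powers of $\ell$ in Theorem 2 do not match, and we have treated the target excess risk as a constant. Bounded density ratios are used in an essential way in (5), and we do not cover vanishing densities or outlying tasks. The algorithm searches an exponentially large set, so an efficient version is open. Finally, the proof relies on independence within tasks and does not address the agnostic generative model of Blanchard et al. (2021).

## Appendix A. Remaining Proofs

### A.1 Proof of Lemma 7

Let $F(z)=\exp(i\sum_j\xi_jz^j)=\sum_lF_lz^l$. Put $\beta=\theta^{-1/4}>1$ and
$$y=\max\Big\{1,\ \max_j\big(|\xi_j|/(W\theta^j)\big)^{1/j}\Big\}.$$
On the circle $|z|=\beta^2/y$ we have $|\xi_jz^j|\le W\theta^{j/2}$. Thus $|F|\le e^{aW}$ there, where $a=\sum_{j\ge1}\theta^{j/2}$. Cauchy's estimate gives $|F_l|\le e^{aW}(y/\beta^2)^l$.

If $y\le\beta$, summing the tail gives $|F(1)-E_k|\le e^{aW}\beta^{-k}/(\beta-1)$. If $y>\beta$, we use $|F(1)|=1$ to get
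$$|F(1)-E_k|\le(k+2)e^{aW}y^k\le(k+2)e^{aW}\beta^{-k}y^{2k}.$$
For $k\ge C_1W$ with $C_1$ large, both bounds are at most $\beta^{-k/2}y^{2k}$. Since $2l_j\ge4k/j$, we also have $y^{4k}\le1+\sum_j(\xi_j/(W\theta^j))^{2l_j}$. The claim follows with $c_1=\log\beta$. ∎

### A.2 Proof of Lemma 9

Choose $q_0\in\mathcal N$ with $\|q_0-p\|\le r$. Fix $q\in\mathcal N$ with $\Delta=\|q-p\|\ge2r$. The criterion at $q$ minus the criterion at $q_0$ has mean $\Delta^2-\|q_0-p\|^2\ge3\Delta^2/4$.

The summands $2(q-q_0)(X_i)$ are bounded by $2B$ and have variance at most $4B\|q-q_0\|^2\le9B\Delta^2$. By Bernstein's inequality, $q$ is selected with probability at most $e^{-ck\Delta^2}$. A union bound finishes the proof. ∎

### A.3 Proof of Lemma 10

In the definition of $\Gamma_m(\mathcal P')$, take a largest $\rho_0$-packing of $\mathcal P'$. Dudley's inequality gives
$$\Gamma_m(\mathcal P')\le m\rho_0^2+C\int_0^\Delta\sqrt{mH(\rho\vee\rho_0)}\,d\rho.\tag{12}$$
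Choose $\rho_0^2=\bar\Lambda/m$. For $\rho\ge\rho_0$, (6) shows that $t=H(\rho)/\rho^2$ is at most $m$.

If $t\ge n^2/m$, then $H(\rho)\le I(t)$, so $\rho\sqrt{mH(\rho)}=\sqrt{m/t}\,H(\rho)\le\Lambda$. If $t<n^2/m$, then $H(\rho)\le I(n^2/m)\le\Lambda n/m$. In either case,
$$\sqrt{mH(\rho)}\le\Lambda/\rho+\sqrt{n\Lambda}.$$
Insert this in (12), and use $\Delta\le B$ and $\rho_0\ge m^{-1/2}$. ∎

### A.4 Proof of Lemma 12

The minimum distance estimate satisfies
$$\|M_n^{\widehat\mu}-M_n^\mu\|_1\le3\min_{\nu\in\mathfrak C_N}\|M_n^\nu-M_n^\mu\|_1+4\max_{A\in\mathcal A}|M_n^\mu(A)-\widehat M(A)|$$
(Devroye and Lugosi, 2001, Chapter 6). Since $\log|\mathfrak C_N|\le2KJ\log(N+1)$, Hoeffding's inequality bounds the mean of the last term by $C\sqrt{K\log(N+1)}\,N^{-1/4}$.

For the first term, let $nr^2=\bar\Lambda$. By (6), $\mathcal P$ has an $r$-cover $\mathcal N\subset\mathcal P$ of size at most $e^\Lambda$. Put $\bar Q=|\mathcal N|^{-1}\sum_{q\in\mathcal N}q^{\otimes n}$. If $\|p-q\|\le r$, then $\int p^2/q\,dQ\le1+Br^2$. Hence every $P_X\in\mathcal P$ satisfies
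$$\sum_x\frac{P_X^{\otimes n}(x)^2}{\bar Q(x)}\le e^\Lambda(1+Br^2)^n\le e^{(B+1)\bar\Lambda},$$
where the sum is over the support of $\bar Q$.

Let $\nu$ be the empirical distribution of $J$ independent tasks from $\mu$. Bounding the variance at each point and applying Cauchy–Schwarz gives
$$\mathbb E\|M_n^\nu-M_n^\mu\|_1\le\frac2{\sqrt J}\sum_x\big(\mathbb E_\mu P_X^{\otimes n}(x)^2\big)^{1/2}\le2N^{-1/4}e^{(B+1)\bar\Lambda/2}.$$
Fix a realization that satisfies this bound. Each of its tasks can be rounded to the grid with $\ell^1$ error at most $2K/N$. This changes $M_n^\nu$ by at most $2Kn/N$. Adding the three errors proves the lemma. ∎

### A.5 Proof of Corollary 3 and Remark 4

The Hölder ball has uniform metric entropy $O(\rho^{-d/s})$ (van der Vaart and Wellner, 1996, Theorem 2.7.1), so $H(\rho)\le C\rho^{-d/s}$. Apply (12) with $\rho_0=m^{-s/(2s+d)}$. This bounds $\Gamma_m$ by $C\sqrt m$, $C\sqrt m\log m$ or $Cm^\alpha$, according as $s>d/2$, $s=d/2$ or $s<d/2$. Theorem 2 gives the upper bounds on $n^*$.

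For the lower bounds, fix a smooth function compactly supported in $(0,1)^d$, with integral zero and with nonzero integral over one of the $2^d$ dyadic subcubes. Divide $[0,1]^d$ into $D\le K/2^d$ equal dyadic cubes. Place in each a rescaled copy of this function, with amplitude $\pm cD^{-s/d}$. For small $c$, every such sum lies in the Hölder ball. Cell averaging retains a fixed fraction of the $L^2$ norm of each copy.

For $D$ above a constant, the Varshamov–Gilbert bound gives $J$ sign patterns with $\log J\asymp D$ and pairwise Hamming distances at least $D/8$. The resulting vectors in $\Theta$ have norms and pairwise distances of order $D^{-s/d}$. Take $h=\lfloor c'D\rfloor$ with $c'$ small. Then $\binom{D+h}h\le(e(D+h)/h)^h<J$, and $h\ge8$ once $D$ exceeds a constant.

Lemma 13(b) now applies whenever $D\le cm^\alpha$, and it gives
$$n^*(m)>k\ge c\sqrt m\,D^{1/2-s/d}.$$
Take $D$ constant if $s\ge d/2$, and $D\asymp m^\alpha$ if $s<d/2$.

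The same packings and the entropy bound show that $I(t)\asymp t^\alpha$ for $1\le t\le m$. For $n\ge\sqrt m$, the supremum defining $\Lambda$ is therefore attained, up to constants, at $t=n^2/m$ if $s>d/2$ and at $t=m$ if $s<d/2$. Theorem 2 gives the last column of the table.

For Remark 4, take $D\asymp m^\alpha$, so that $k\asymp mr^2\asymp m^\alpha$. If $n\le cm$, the proof of Lemma 13(b) gives $\eta\le2^{-k/2}$. Under $\mu_+$, every decision function has risk at least $(1-\eta)/2$ at test size $n$, while $\mathcal E_{\mu_+}^*(m)\le0.015$. ∎

## References

G. Blanchard, G. Lee, and C. Scott. Generalizing from several related classification tasks to a new unlabeled sample. *NeurIPS*, 2011.

G. Blanchard, A. A. Deshmukh, Ü. Dogan, G. Lee, and C. Scott. Domain generalization by marginal transfer learning. *JMLR*, 22, 2021. arXiv:1711.07910.

T. T. Cai and M. G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics*, 39, 2011.

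G. Chiribella, Y. Yang, and A. C.-C. Yao. Quantum replication at the Heisenberg limit. *Nature Communications*, 4, 2013.

L. Devroye and G. Lugosi. *Combinatorial Methods in Density Estimation*. Springer, 2001.

C. Dwork, L. Hu, and H. Shao. How many domains suffice for domain generalization? A tight characterization via the domain shattering dimension. arXiv preprint, 2025.

Y. Han, J. Jiao, and T. Weissman. Local moment matching: A unified methodology for symmetric functional estimation and distribution estimation under Wasserstein distance. *COLT*, 2018.

A. Klivans and R. Meka. Moment-matching polynomials. arXiv:1301.0820, 2013.

O. Lepski, A. Nemirovski, and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 113, 1999.

J. Li, Y. Rabani, L. J. Schulman, and C. Swamy. Learning arbitrary statistical mixtures of discrete distributions. *STOC*, 2015.

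P. Liu and D.-X. Zhou. Ghost in the kernel: In-context learning with efficient transformers via domain generalization. arXiv:2607.00479, 2026.

K. R. Parthasarathy. *An Introduction to Quantum Stochastic Calculus*. Birkhäuser, 1992.

M. Qiao, G. Guruganesh, A. S. Rawat, A. Dubey, and M. Zaheer. A Fourier approach to mixture learning. arXiv:2210.02415, 2022.

A. Rahimi and B. Recht. Random features for large-scale kernel machines. *NeurIPS*, 2007.

Z. Szabó, B. K. Sriperumbudur, B. Póczos, and A. Gretton. Learning theory for distribution regression. *JMLR*, 17, 2016.

B. Tahmasebi and M. Weber. Dimension-free scaling laws for size generalization: An exponential separation. arXiv:2610.19279, 2026.

K. Tian, W. Kong, and G. Valiant. Learning populations of parameters. *NeurIPS*, 2017.

R. A. Vandermeulen and C. Scott. An operator theoretic approach to nonparametric mixture models. *Annals of Statistics*, 47, 2019.

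A. W. van der Vaart and J. A. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

R. K. Vinayak, W. Kong, G. Valiant, and S. Kakade. Maximum likelihood estimation for learning populations of parameters. *ICML*, 2019.

A. Wehenkel, M. Kagan, L. Heinrich, and C. Pollard. It just takes two: Scaling amortized inference to large sets. arXiv:2605.07972, 2026.

Y. Wei and X. Nguyen. Convergence of de Finetti's mixing measure in latent structure models for observed exchangeable sequences. *Annals of Statistics*, 50, 2022.

Y. Yang and A. Barron. Information-theoretic determination of minimax rates of convergence. *Annals of Statistics*, 27, 1999.

Y. G. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Annals of Statistics*, 13, 1985.

Y. Zhu, N. Deng, N. Shi, A. Gangrade, and C. Scott. Domain generalization under posterior drift. arXiv:2510.04441, 2025.
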